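# Partially observable Markov decision processes with imprecise sensors: near-admissible planning in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Itoh and Nakamura proposed using imprecision in the parameters of a partially observable Markov decision process (POMDP) to make planning cheaper. We prove that imprecision in the sensor alone suffices, whatever the dynamics and even with two observations. We assume that every observation distribution has two permissible values at Euclidean distance at least $\epsilon$. As in their framework, the value in force may depend on the history.

First, for any problem with $n$ states, we construct a permissible sensor under which the belief forgets its initial value, to expected error $\eta$, in $O(\epsilon^{-2}\log n\log(n/\eta))$ steps under every policy. Second, for fixed $\epsilon$, we compute a permissible model together with a finite-state policy that is $\delta$-optimal in that model. The time is quasi-polynomial in the problem size, the effective horizon and $1/\delta$. Third, we show that the optimal discounted value of any precise POMDP can be matched up to $\delta$ in quasi-polynomial time, if the agent may ask one yes/no question about the current state per step. The answers need only be correct with a fixed probability above $1/2$. Last, we show that quasi-polynomial time is necessary for the imprecise problem under the Exponential Time Hypothesis, and that its exact version is NP-hard.

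*Keywords:* POMDP; Imprecise probability; E-admissibility; Filter stability; Computational complexity

## 1. Introduction

Partially observable Markov decision processes (POMDPs) describe agents that must act without seeing the state of their environment. Even approximate planning in them is intractable [13,14]. A toy example shows the question that we study.

> A probe drifts through a network of $n$ pipes. The operator sets valves, which determine the random motion of the probe, and is rewarded when it visits certain pipes. The only sensor is a microphone, which at each step either clicks or stays silent. Its manual says that, wherever the probe is, the probability of a click lies between $0.49$ and $0.51$.

If the operator replaces the interval by $0.5$, she faces a general unobservable planning problem, which is hard. But the manual gives her no reason to prefer $0.5$. Is there always a behavior of the microphone, consistent with the manual, for which she can plan efficiently?

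This way of using imprecision goes back to Cozman and Krotkov [5]. Itoh and Nakamura [10] developed it for *POMDPs with imprecise parameters* (POMDPIPs). Their algorithm chooses parameter values, separately at each history, so that different histories lead to the same belief. It leaves two difficulties. The bound on the number of beliefs is exponential in $n$. Moreover, different branches of one Bellman equation use different parameter values, so the resulting policy need not be optimal in any one model. In their larger experiments they adjusted only the observation probabilities, and in that case exact merging of beliefs need not terminate (Appendix A).

We answer the operator's question affirmatively. Suppose that every observation distribution is imprecise by $\epsilon$ and may vary with the history. For discount factor $\gamma$, our algorithm selects one permissible history-dependent model and a policy that is $\delta$-optimal in it. Up to a factor polynomial in the input length, it takes time

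$$
(|A||\Theta|)^{O\left(\epsilon^{-2}\,\log n\,\log\frac{n}{\delta(1-\gamma)}\right)},\tag{1}
$$

where $A$ and $\Theta$ are the sets of actions and observations. The transition probabilities are arbitrary and are never perturbed.

One might try to let the sensor spell out the state. This fails, because the microphone carries $O(\epsilon^2)$ bits per step while the motion may create nearly $\log n$ new bits per step. The sensor cannot slowly spell out an old state either, because its output depends on the hidden process only through the current state.

We instead let the sensor describe *what the current state says about the initial state*. We label each state with the conditional distribution of the initial state. If the label of the true state changes quickly, then the dynamics are already erasing the initial state. If it changes slowly, it is a nearly constant message with only $n$ possible starting values, and $O(\epsilon^{-2}\log n)$ weak observations suffice to transmit it approximately. In both cases the spread of the labels contracts by a constant factor.

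The closest results concern precise POMDPs. Golowich, Moitra and Rohatgi [8] proved exponential forgetting and quasi-polynomial planning for *observable* POMDPs, which must have $|\Theta|\ge n$. They asked what can be guaranteed with fewer observations. Dobson, Jog and Shiu [7] extended the planning result to $\rho$-*decodable* POMDPs. Their exponent is proportional to $1/\rho$, and their condition forces $|\Theta|\ge\rho n$. Other finite-memory guarantees assume filter stability, or derive it from contraction conditions on the model [6,11]. Our theorem needs none of these conditions. It uses the freedom to select the sensor instead, so it does not contain these results.

The selection also has a literal meaning: it is a rule for asking noisy questions about the state. This gives a theorem for all precise POMDPs, in which the benchmark is the true optimal value without questions (Section 5.3). Zhang and Liu [17] earlier simplified POMDPs with extra information, but their oracle reports a region that certainly contains the state.

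Several ingredients are borrowed. The passage from forgetting to planning, the use of a square-root potential and the form of our hardness reduction follow [8]; the reduction also builds on [14]. Conditioning the initial state on the present one is a standard device in filter stability [4]. Encoders that see only the current state and the public history appear in [16]. Our decoding step is in the spirit of one-bit compressed sensing [15]. The new step is the dichotomy above, which makes an arbitrarily weak sensor sufficient for all dynamics.

Sections 2 and 3 fix the definitions. Section 4 gives the algorithm, and Section 5 states its guarantees and the lower bounds. Section 6 concludes. The longer proofs are in the appendices.

## 2. POMDPs

Let $S$, $A$ and $\Theta$ be finite sets of states, actions and observations, with $n:=|S|\ge2$. A history of length $t$ is a sequence $h=(a_1,o_1,\dots,a_t,o_t)$. We write $H_t$ for the set of these histories, and $h;\langle a,o\rangle$ for the extension of $h$ by one step.

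The initial state $s_0$ has distribution $p_0$. After history $h$, action $a$ moves the state from $s$ to $s'$ with probability $T_h(s,a,s')$. The agent then observes $o$ with probability $O_h(s',a,o)$. The reward $R(s,a,s')$ lies in $[0,1]$ and is not observed.

A policy $\mu$ maps histories to actions. For $0\le\gamma<1$, its normalized value is

$$
V^\mu:=(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}R(s_{t-1},a_t,s_t)\in[0,1].
$$

We put $V^*:=\sup_\mu V^\mu$. Randomized policies do not increase this supremum. Let $H_t(\mu)$ be the set of histories in $H_t$ whose actions agree with $\mu$.

A *belief* is a distribution on $S$, written as a row vector. We use $\|\cdot\|_1$ for the $L_1$ norm and $\|\cdot\|$ for the Euclidean norm.

## 3. POMDPIPs

### 3.1. Definition

In a POMDPIP [10], each row $T_h(s,a,\cdot)$ and each row $O_h(s',a,\cdot)$ is known only to belong to a given set. This set is described by intervals or by a finite list of distributions. Its members are called *permissible*. Rows may be chosen separately from one another, and separately at each history.

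**Assumption 1.** The input contains a permissible transition function $T$, a number $\epsilon\in(0,1]$, and permissible observation functions $O^+$ and $O^-$ such that

$$
\|O^+(s,a,\cdot)-O^-(s,a,\cdot)\|\ge\epsilon\qquad\text{for all }s\in S,\ a\in A.
$$

All input numbers are rational.

In particular, the assumption can be met whenever each observation row has one entry that takes two permissible values $\epsilon$ apart.

### 3.2. Admissible policies

A *completion* assigns to each history $h$ a single probability distribution over permissible pairs $(T_h,O_h)$, from which the pair used after $h$ is drawn. This is called a hypothetical POMDP in [10].

A policy $\mu$ is *$\delta$-admissible* if $V^\mu\ge V^*-\delta$ in some completion. For $\delta=0$ this is Levi's E-admissibility [12]. It makes no promise about the other completions, and so differs from the robust criterion [3]. The completions that we construct use only point masses. Our lower bounds allow all completions.

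### 3.3. Sensor rules

For $E\subseteq S$, let $O^E(s,a,\cdot)$ equal $O^+(s,a,\cdot)$ if $s\in E$, and $O^-(s,a,\cdot)$ otherwise. A *sensor rule of length $L$* specifies a set $E(h,a)$ for each action $a$ and each history $h$ of length less than $L$. It defines the permissible choice

$$
T_h=T,\qquad O_h(s,a,\cdot)=O^{E(h,a)}(s,a,\cdot).
$$

Define $S\times S$ matrices by

$$
\Gamma^E_{a,o}(s,s'):=T(s,a,s')\,O^E(s',a,o),\qquad \Gamma_\emptyset:=I,\qquad \Gamma_{h;\langle a,o\rangle}:=\Gamma_h\,\Gamma^{E(h,a)}_{a,o}.
$$

Under initial belief $b$ and policy $\mu$, a history $h\in H_t(\mu)$ has probability $\|b\Gamma_h\|_1$. If this is positive, the belief after $h$ is $b\Gamma_h/\|b\Gamma_h\|_1$.

## 4. Algorithm for solving POMDPIPs with imprecise sensors

### 4.1. Labeled beliefs

A *labeled belief* is a pair $z=(b,\psi)$, where $b$ is a belief and $\psi:S\to\mathbb R^n$. Its mean and its *spread* are

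$$
\bar\psi:=\sum_s b(s)\psi(s),\qquad W(z):=\sum_s b(s)\|\psi(s)-\bar\psi\|^2.
$$

For an action $a$, put

$$
b^a(s'):=\sum_s b(s)T(s,a,s'),\qquad
\psi^a(s'):=\frac{\sum_s b(s)T(s,a,s')\psi(s)}{b^a(s')},
$$

with $\psi^a(s'):=0$ if $b^a(s')=0$. For a set $E$, let $P(o\mid z,a,E):=\sum_{s'}b^a(s')O^E(s',a,o)$. When this is positive, define the update

$$
U(z,a,E,o):=(b',\psi^a),\qquad b'(s'):=\frac{b^a(s')O^E(s',a,o)}{P(o\mid z,a,E)}.
$$

The new labels depend on neither $E$ nor $o$. They can therefore be used to choose $E$.

Suppose that successive updates turn $(b,\psi)$ into $(b_t,\psi_t)$, and let $\Gamma$ be the product of the corresponding matrices. Induction on $t$ gives

$$
b_t=\frac{b\Gamma}{\|b\Gamma\|_1},\qquad
b_t(s')\psi_t(s')=\frac{\sum_s b(s)\Gamma(s,s')\psi(s)}{\|b\Gamma\|_1}.\tag{2}
$$

Thus $\psi_t(s')$ is the conditional mean of $\psi(s_0)$, given the history and $s_t=s'$.

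### 4.2. Candidate sets

For each $k$, one can construct in polynomial time a multiset of $O(k^2)$ vectors in $\{-1,1\}^k$ whose uniformly chosen member $r$ has uniform, four-wise independent coordinates [1]. For every $x\in\mathbb R^k$,

$$
\mathbb E\langle r,x\rangle^2=\|x\|^2,\qquad
\mathbb E\langle r,x\rangle^4\le3\|x\|^4,\qquad
\mathbb E|\langle r,x\rangle|\ge\|x\|/\sqrt3.\tag{3}
$$

The first two relations follow by expansion. The third follows from Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$.

Let $\mathcal R$ and $\mathcal Q$ be such multisets in $\{-1,1\}^{n+1}$ and $\{-1,1\}^\Theta$. Put $\kappa:=\epsilon/4$ and

$$
v_{s,a}:=\tfrac12\big(O^+(s,a,\cdot)-O^-(s,a,\cdot)\big).
$$

For uniform $q\in\mathcal Q$, Assumption 1 and Eq. (3) give

$$
\mathbb E\,q=0,\qquad m_{s,a}:=\mathbb E|\langle q,v_{s,a}\rangle|\ge\kappa.\tag{4}
$$

We use the separation of $O^+$ and $O^-$ only through Eq. (4).

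For a label $y\in\mathbb R^n$ and $r\in\mathcal R$, define

$$
\sigma(y):=\frac{(y,1)}{1+\|y\|^2}\in\mathbb R^{n+1},\qquad
\phi_r(y):=\operatorname{clip}\big(\langle r,\sigma(y)\rangle/3\big),
$$

where $\operatorname{clip}$ truncates to $[-1,1]$.

A *seed* is a triple $\omega=(r,q,\tau)\in\mathcal R\times\mathcal Q\times[-1,1]$. A random seed has independent uniform components. Given $z$ and $a$, a seed defines

$$
E_\omega(z,a):=\{s:\tau\le f(s)\},\qquad
f(s):=\frac{\kappa}{m_{s,a}}\,\operatorname{sgn}\langle q,v_{s,a}\rangle\;\phi_r(\psi^a(s)).\tag{5}
$$

Let $\mathcal E(z,a)$ be the family of all these sets. Each pair $(r,q)$ contributes at most $n+1$ sets, so the family can be listed in polynomial time.

### 4.3. SHRINK procedure

The SHRINK procedure takes a labeled belief $z=(b,\psi)$ and returns a sensor rule of length

$$
\ell:=\lceil2^{43}\epsilon^{-2}\rceil\,\lceil\log_2(2^{11}n)\rceil.
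$$

We have not tried to optimize the constants.

1. If $W(z)=0$, return the rule that always uses $\emptyset$.
2. Replace $\psi$ by $(\psi-\bar\psi)/\lambda$, where $\lambda$ is the integer power of two that puts the new spread in $(1/4,1]$.
3. Starting from this normalized pair at $t=0$, evaluate the recursion

$$
\begin{aligned}
G_\ell(z')&:=2^{-14}\big\lceil2^{14}\sqrt{W(z')}\,\big\rceil,\\
G_t(z')&:=\max_{a\in A}\ \min_{E\in\mathcal E(z',a)}\ \sum_oP(o\mid z',a,E)\,G_{t+1}\big(U(z',a,E,o)\big).
\end{aligned}\tag{6}
$$

4. Return the rule that uses a minimizing set $E$ after each history and for each action.

Terms of probability zero are omitted, and $\emptyset$ is used after histories of probability zero.

### 4.4. Determining the sensor rule

Given $\eta\in(0,1/2]$, put

$$
K:=2^{13}\lceil\log_2(n^2/\eta)\rceil,\qquad L:=K\ell.
$$

Start with the uniform belief $u$, and label each state $s$ with the unit vector $e_s$. Call SHRINK to obtain the first $\ell$ steps of the rule. For each resulting history, call SHRINK on the updated labeled belief to obtain the next $\ell$ steps. Continue for $K$ rounds. The normalization in step 2 is internal to each call.

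For $h\in H_L$, define $\beta_h:=u\Gamma_h/\|u\Gamma_h\|_1$. If $u\Gamma_h=0$, then $\Gamma_h=0$, so $h$ cannot occur from any initial belief. After such histories we use $\emptyset$ and put $\beta_h:=u$.

### 4.5. Dynamic programming over the representative beliefs

Given $\delta\in(0,1)$, construct the rule with $\eta:=\delta(1-\gamma)/2$. Restart it every $L$ steps, each time using only the history of the current block. This is our completion.

Let $\hat B:=\{p_0\}\cup\{\beta_h:h\in H_L\}$. For an $L$-step policy $\nu$, let $\rho(b,\nu)$ be the contribution of the first $L$ steps to the normalized value, starting from $b$. Solve

$$
\hat V(b)=\max_\nu\Big\{\rho(b,\nu)+\gamma^L\sum_{h\in H_L(\nu)}\|b\Gamma_h\|_1\,\hat V(\beta_h)\Big\},\qquad b\in\hat B.\tag{7}
$$

There is no need to enumerate the policies $\nu$. Consider the finite discounted MDP whose states are the pairs $(b,h)$ with $b\in\hat B$, $h$ shorter than $L$, and $b\Gamma_h\ne0$. Its rewards and observation probabilities are those of the belief $b\Gamma_h/\|b\Gamma_h\|_1$. When $h$ reaches length $L$, it moves to $(\beta_h,\emptyset)$. Its optimal values at the states $(b,\emptyset)$ solve Eq. (7), and we find them by linear programming.

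Let $\nu_b$ be a maximizer in Eq. (7), extended arbitrarily to histories of probability zero. The output policy $\hat\mu$ uses $\nu_{p_0}$ in the first block. In each later block it uses $\nu_{\beta_h}$, where $h$ is the history of the preceding block. It stores fewer than $2L$ actions and $2L$ observations.

## 5. Theoretical analyses

### 5.1. A bound on the influence of the initial belief

**Theorem 1.** *Under Assumption 1, for every $\eta\in(0,1/2]$, the sensor rule of Section 4.4 has length $L=O(\epsilon^{-2}\log n\log(n/\eta))$. For every policy $\mu$ and every initial belief $b$, it satisfies*

$$
\sum_{h\in H_L(\mu)}\big\|\,b\Gamma_h-\|b\Gamma_h\|_1\,\beta_h\big\|_1\le\eta.\tag{8}
$$

**Proof.** See Appendix B. □

The left-hand side is the expected $L_1$ distance between the correct belief and $\beta_h$. The same rule serves all policies, initial beliefs and reward functions.

### 5.2. Reward loss and computational complexity

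**Theorem 2.** *Under Assumption 1, for every $\delta\in(0,1)$, the algorithm of Section 4 deterministically computes a completion, a finite-state policy $\hat\mu$ and a number $\hat V(p_0)$ such that, in this completion,*

$$
V^*-V^{\hat\mu}\le\delta,\qquad|V^*-\hat V(p_0)|\le\delta/2.
$$

*In particular, $\hat\mu$ is $\delta$-admissible. The running time is at most the quantity (1) times a polynomial in the input length.*

**Proof.** See Appendix C. □

Here $V^*$ is the optimum over all policies, including those with unbounded memory.

Suppose in addition that the optimal values of all completions lie within $\delta'$ of one another. Then $\hat V(p_0)$ approximates each of them, including the unknown true one, to within $\delta'+\delta/2$. Thus optimal values that are insensitive to history-dependent sensor errors of a fixed size can be approximated in quasi-polynomial time.

### 5.3. Precise POMDPs with one noisy question per step

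Consider a precise POMDP with history-independent functions $T$ and $O$. With each action, let the agent name a set $E\subseteq S$. Besides its usual observation, it receives an answer to the question whether the new state is in $E$. Each answer is independently correct with probability $(1+\epsilon)/2$, where $\epsilon\in(0,1]$.

**Theorem 3.** *Let $V^*$ be the optimal value of any precise POMDP with rational data, without questions. For every $\delta\in(0,1)$, a finite-state strategy with questions whose value is at least $V^*-\delta$ can be computed within the time bound of Theorem 2, with $2|\Theta|$ in place of $|\Theta|$.*

**Proof.** Use the observation set $\Theta\times\{-1,1\}$, and put

$$
O^\pm(s,a,(o,y)):=O(s,a,o)\,(1\pm\epsilon y)/2.
$$

Using $O^E$ is then the same as asking about $E$. Let $\mathcal Q$ consist of the two vectors $q(o,y)=y$ and $q(o,y)=-y$. Eq. (4) holds with $m_{s,a}=\epsilon$, so the proofs of Theorems 1 and 2 apply. In the resulting completion, any policy that ignores the answers has its original value. Hence the optimal value of the completion is at least $V^*$. □

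### 5.4. Lower bounds

The Exponential Time Hypothesis (ETH) [9] states that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. Put $Z:=\max\{n,|A|,1/(1-\gamma)\}$.

**Theorem 4.** *Fix a rational $\epsilon\in(0,1/2]$. Consider POMDPIPs with precise transitions and two observations, in which every observation probability ranges over $[(1-\epsilon)/2,(1+\epsilon)/2]$.*

*(a) Under ETH, there is a constant $c>0$, independent of $\epsilon$, such that no deterministic algorithm finds the first action of a $1/10$-admissible policy in time $Z^{c\,\epsilon^{-2}\log_2Z}$ times a polynomial in the input length.*

*(b) It is NP-hard to output the actions of a $0$-admissible policy along a given observation sequence, even with two actions and $\gamma=1/2$.*

**Proof.** See Appendix D. □

For the problem in (a), Theorem 2 gives the bound $Z^{O(\epsilon^{-2}\log^2Z)}$. The upper and lower exponents therefore differ by one factor of $\log Z$.

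## 6. Conclusion

Any fixed amount of history-dependent imprecision in every observation row makes near-admissible planning quasi-polynomial, with no condition on the dynamics. The reason is that a sensor far too weak to track the state can still make the belief forget its past.

Several questions remain. First, Theorem 4(a) uses large action sets, and we do not know whether polynomial time is possible when $|A|$, $|\Theta|$ and $\epsilon$ are all fixed. Second, our completion depends on the history. Theorem 1 fails for fixed sensors (Appendix A), but this does not settle the complexity of planning with a freely chosen fixed sensor. Last, our constants are far too large for practical use, and we report no experiments. Choosing $E$ greedily to reduce the spread would be a natural heuristic to test.

## Appendix A. Examples in which simpler methods fail

Each example has one action and two observations.

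*Exact merging.* Take two states and $p_0=(1/2,1/2)$. State 1 moves to state 2 with probability $1/2$, and state 2 is absorbing. All observation probabilities lie in $[0.45,0.55]$. Whatever values are chosen, the ratio $b(1)/b(2)$ stays positive and is multiplied at each step by at most $\frac12\cdot\frac{11}{9}<1$. Infinitely many beliefs therefore occur. In exact arithmetic, the termination statement for the observation-only variant in [10, Section 5.2] thus needs a further hypothesis.

The other two examples use the following fact. Suppose that two initial beliefs always lead to beliefs with disjoint supports, and that their laws on $H_L$ have total variation distance $d$. By the triangle inequality, the two left-hand sides of Eq. (8) sum to at least $2(1-d)$, for any choice of the $\beta_h$. Take the observation sets of Theorem 4.

*A fixed sensor.* Let the state never move. Under any history-independent sensor, two of the $n$ states have observation probabilities within $\epsilon/(n-1)$ of each other. Their laws on $H_L$ have relative entropy $O(L\epsilon^2/n^2)$. By Pinsker's inequality, forgetting requires $L=\Omega(n^2/\epsilon^2)$.

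*A random sensor.* Let the state be $(i,j)$, where the bit $i$ never changes and $j$ is redrawn uniformly from $n/2$ values at each step. Choose all sets $E(h,a)$ independently and uniformly. The observation probabilities given $i=0$ and $i=1$ then differ by a quantity of mean square $O(\epsilon^2/n)$. The expected relative entropy on $H_L$ is $O(L\epsilon^2/n)$. So, for $L=o(n/\epsilon^2)$, Eq. (8) fails with probability tending to one.

## Appendix B. Proof of Theorem 1

Lemma 1 shows that the features $\phi_r$ preserve a distance between labels. Lemma 2 shows that the sensor transmits these features. Lemma 3 uses them to decode the initial label, and Lemma 4 deduces contraction for random seeds. Lemma 5 removes the randomness.

Define the chordal distance

$$
\chi(y,y'):=\frac{\|y-y'\|}{\sqrt{(1+\|y\|^2)(1+\|y'\|^2)}}.
$$

We have $\chi\le1$, because $\|y\|+\|y'\|$ is at most the denominator by the Cauchy–Schwarz inequality. Regard $\phi(y)$ as the function $r\mapsto\phi_r(y)$. For functions on $\mathcal R$, write $\langle F,F'\rangle_{\mathcal R}:=\mathbb E_r[F(r)F'(r)]$, with norm $\|\cdot\|_{\mathcal R}$.

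**Lemma 1.** *For all $y,y'\in\mathbb R^n$,*

$$
\chi(y,y')^2/18\le\|\phi(y)-\phi(y')\|_{\mathcal R}^2\le\chi(y,y')^2/9.
$$

**Proof.** For nonzero vectors $x,x'$, expansion gives

$$
\Big\|\frac{x}{\|x\|^2}-\frac{x'}{\|x'\|^2}\Big\|=\frac{\|x-x'\|}{\|x\|\|x'\|}.
$$

Taking $x=(y,1)$ and $x'=(y',1)$ shows that $\|\sigma(y)-\sigma(y')\|=\chi(y,y')=:\chi$. Also $\|\sigma(y)\|\le1$ for every $y$.

Let $X:=\langle r,\sigma(y)-\sigma(y')\rangle$, so that $\mathbb EX^2=\chi^2$. Clipping is 1-Lipschitz, which gives the upper bound.

Let $C$ be the event that $|\langle r,\sigma(y)\rangle|>3$ or $|\langle r,\sigma(y')\rangle|>3$. By the fourth moment bound in Eq. (3), $\Pr(C)\le2/27$. Therefore

$$
\mathbb E[X^2\mathbf 1_C]\le\sqrt{3\chi^4\cdot2/27}\le\chi^2/2.
$$

Outside $C$ we have $\phi_r(y)-\phi_r(y')=X/3$, which gives the lower bound. □

**Lemma 2.** *Fix $z$, $a$, $s$ and $r$. Draw $q$ and $\tau$ uniformly, put $E=E_{(r,q,\tau)}(z,a)$, and draw $o$ from $O^E(s,a,\cdot)$. Then*

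$$
\mathbb E\,q(o)=\kappa\,\phi_r(\psi^a(s)).
$$

**Proof.** In Eq. (5), $|f(s)|\le1$. Given $q$, the event $s\in E$ thus has probability $(1+f(s))/2$. So $o$ has distribution $\bar O+f(s)v_{s,a}$, where $\bar O$ is the midpoint of the two rows. By Eq. (4),

$$
\mathbb E\,q(o)=\mathbb E\langle q,\bar O\rangle+\frac{\kappa}{m_{s,a}}\,\mathbb E|\langle q,v_{s,a}\rangle|\;\phi_r(\psi^a(s))=\kappa\,\phi_r(\psi^a(s)).\qquad\square
$$

Now fix a labeled belief $z_0=(b_0,\psi_0)$ with mean zero and spread $W\in(1/4,1]$. Consider the following *random experiment*. Draw $s_0$ from $b_0$. Let $g_t:=(a_i,\omega_i,o_i)_{i\le t}$ denote the record of the first $t$ steps. For $t=1,\dots,\ell$:

- choose $a_t$ by an arbitrary measurable function of $g_{t-1}$, and draw $s_t$ from $T(s_{t-1},a_t,\cdot)$;
- draw a fresh random seed $\omega_t=(r_t,q_t,\tau_t)$, and put $E_t:=E_{\omega_t}(z_{t-1},a_t)$;
- draw $o_t$ from $O^{E_t}(s_t,a_t,\cdot)$, and put $z_t=(b_t,\psi_t):=U(z_{t-1},a_t,E_t,o_t)$.

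Let $Y_t:=\psi_t(s_t)$. Since $\psi_t=\psi_{t-1}^{a_t}$, this label is determined before $\omega_t$ is drawn.

Given $g_t$, the law of $(s_0,s_t)$ is proportional to $b_0(s_0)\Gamma(s_0,s_t)$, where $\Gamma$ is the product of the matrices used. By Eq. (2),

$$
Y_t=\mathbb E[Y_0\mid s_t,g_t],\qquad W(z_t)=\operatorname{Var}(Y_t\mid g_t).
$$

Here the variance of a vector is its mean squared distance from its mean.

The pairs $(s_t,g_t)$ form a Markov chain. Hence $Y_t=\mathbb E[Y_0\mid s_t,g_t,s_\ell,g_\ell]$, and so $Y_\ell=\mathbb E[Y_t\mid s_\ell,g_\ell]$. Jensen's inequality gives $\mathbb E\|Y_\ell\|^2\le\mathbb E\|Y_t\|^2$. Put $D:=W-\mathbb E\|Y_\ell\|^2$. Since conditional expectation is an orthogonal projection,

$$
\mathbb E\|Y_0-Y_t\|^2=W-\mathbb E\|Y_t\|^2\le D\qquad(t\le\ell).\tag{9}
$$

**Lemma 3.** *There is an estimate $\hat Y$, determined by $g_\ell$, such that*

$$
\mathbb E\,\frac{\|Y_0-\hat Y\|^2}{1+\|\hat Y\|^2}\le8D+2^{-8}.
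$$

**Proof.** Let $\mathcal Y:=\{\psi_0(s):s\in S\}$. This set has at most $n$ elements and contains $Y_0$. Define

$$
\bar\phi:=\frac1\ell\sum_{t=1}^\ell\phi(Y_t),\qquad
F(y):=\frac1{\kappa\ell}\sum_{t=1}^\ell q_t(o_t)\,\phi_{r_t}(y),\qquad
\xi:=\max_{y\in\mathcal Y}\big|F(y)-\langle\bar\phi,\phi(y)\rangle_{\mathcal R}\big|.
$$

Fix $y$. By Lemma 2, the variable

$$
\kappa^{-1}q_t(o_t)\,\phi_{r_t}(y)-\langle\phi(Y_t),\phi(y)\rangle_{\mathcal R}
$$

has mean zero given $(s_0,\dots,s_t,g_{t-1})$. These variables are therefore martingale differences, and they are bounded in absolute value by $2/\kappa$.

Azuma's inequality [2] says that an average of $\ell$ martingale differences bounded by $B$ exceeds $\theta$ in absolute value with probability at most $2e^{-\ell\theta^2/(2B^2)}$. Apply it conditionally on $s_0$, with $\theta=2^{-18}$. A union bound gives

$$
\Pr(\xi>2^{-18}\mid s_0)\le2n\exp(-2^{-43}\epsilon^2\ell)\le2^{-10}.
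$$

Consequently,

$$
\mathbb E[\min(1,144\xi)\mid s_0]\le2^{-9}.\tag{10}
$$

Let $\hat Y$ maximize $2F(y)-\|\phi(y)\|_{\mathcal R}^2$ over $\mathcal Y$. This objective is determined by $g_\ell$. It differs from $\|\bar\phi\|_{\mathcal R}^2-\|\phi(y)-\bar\phi\|_{\mathcal R}^2$ by at most $2\xi$. Hence

$$
\|\phi(\hat Y)-\bar\phi\|_{\mathcal R}^2\le\|\phi(Y_0)-\bar\phi\|_{\mathcal R}^2+4\xi.
$$

Using $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ and then convexity,

$$
\|\phi(\hat Y)-\phi(Y_0)\|_{\mathcal R}^2
\le4\|\phi(Y_0)-\bar\phi\|_{\mathcal R}^2+8\xi
\le\frac4\ell\sum_t\|\phi(Y_0)-\phi(Y_t)\|_{\mathcal R}^2+8\xi.
$$

By Lemma 1 and $\chi\le1$,

$$
\chi(Y_0,\hat Y)^2\le\frac8\ell\sum_t\chi(Y_0,Y_t)^2+\min(1,144\xi).
$$

Multiplying by $1+\|Y_0\|^2$ gives

$$
\frac{\|Y_0-\hat Y\|^2}{1+\|\hat Y\|^2}\le\frac8\ell\sum_t\|Y_0-Y_t\|^2+(1+\|Y_0\|^2)\min(1,144\xi).
$$

Take expectations. The first term contributes at most $8D$ by Eq. (9). Since $Y_0$ is a function of $s_0$, the second contributes at most $(1+W)2^{-9}\le2^{-8}$ by Eq. (10). □

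**Lemma 4.** *In the random experiment, $\mathbb E\sqrt{W(z_\ell)}\le(1-2^{-12})\sqrt W$.*

**Proof.** First suppose that $D>2^{-11}$. Since $W\le1$,

$$
\mathbb E\,W(z_\ell)\le\mathbb E\|Y_\ell\|^2=W-D\le(1-2^{-11})W.
$$

The claim follows from Jensen's inequality.

Now suppose that $D\le2^{-11}$. Define the following functions of $g_\ell$:

$$
\Sigma:=\operatorname{Var}(Y_0\mid g_\ell),\quad
\Lambda:=\mathbb E[1+\|Y_0\|^2\mid g_\ell],\quad
Q:=\mathbb E[\|Y_0-\hat Y\|^2\mid g_\ell],\quad
\tilde Q:=\frac Q{1+\|\hat Y\|^2}.
$$

We have $\Sigma\le Q$ and $\Sigma\le\Lambda$. The inequality $\|\hat Y\|^2\le2\|Y_0-\hat Y\|^2+2\|Y_0\|^2$ gives $1+\|\hat Y\|^2\le2Q+2\Lambda$. Therefore

$$
\tilde Q\ge\frac Q{2Q+2\Lambda}\ge\frac\Sigma{2\Sigma+2\Lambda}\ge\frac\Sigma{4\Lambda}.
$$

By the law of total variance, $W(z_\ell)\le\Sigma\le4\tilde Q\Lambda$. Lemma 3 gives $\mathbb E\tilde Q\le2^{-7}$, and $\mathbb E\Lambda\le2$. By the Cauchy–Schwarz inequality,

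$$
\mathbb E\sqrt{W(z_\ell)}\le2\sqrt{\mathbb E\tilde Q\;\mathbb E\Lambda}\le\tfrac14<\tfrac12\sqrt W.\qquad\square
$$

**Lemma 5.** *Let $z=(b,\psi)$ be any labeled belief. Start from $b$, and use the rule SHRINK$(z)$ with any policy. The labeled belief $z_\ell$ after $\ell$ steps satisfies*

$$
\mathbb E\sqrt{W(z_\ell)}\le(1-2^{-13})\sqrt{W(z)}.
$$

**Proof.** If $W(z)=0$, the labels are constant on the support of the belief, and they remain so by Eq. (2).

Otherwise, Eq. (2) shows that the normalization divides the present spread and all later spreads by $\lambda^2$. We may therefore assume that $z$ has mean zero and spread $W\in(1/4,1]$.

Backward induction in Eq. (6) shows that, under the returned rule and any policy,

$$
\mathbb E\sqrt{W(z_\ell)}\le\mathbb E\,G_\ell(z_\ell)\le G_0(z).
$$

Define $\bar G_t$ by the same recursion, with the minimum over $E$ replaced by the average over a random seed. A minimum is at most an average, so $G_t\le\bar G_t$ by induction.

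The number $\bar G_0(z)$ equals $\mathbb E\,G_\ell(z_\ell)$ in the random experiment in which every action attains the maximum in the recursion for $\bar G$. Such an action is a function of $g_{t-1}$, so Lemma 4 applies. Since $\sqrt W>1/2$,

$$
G_0(z)\le\bar G_0(z)\le(1-2^{-12})\sqrt W+2^{-14}\le(1-2^{-13})\sqrt W.\qquad\square
$$

We can now prove Theorem 1. The bound on $L=K\ell$ follows from the definitions. Fix a policy $\mu$, and put $P_h:=\|u\Gamma_h\|_1$. Histories with $P_h=0$ contribute nothing to Eq. (8), and we omit them.

Let $(\beta_h,\psi_h)$ be the labeled belief after $h\in H_L(\mu)$, with mean $\bar\psi_h$ and spread $W_h$. The initial spread is $1-1/n$. Applying Lemma 5 conditionally in each of the $K$ rounds gives

$$
\sum_{h\in H_L(\mu)}P_h\sqrt{W_h}\le(1-2^{-13})^K\le\eta/n^2.\tag{11}
$$

The initial labels are unit vectors, so Eq. (2) gives

$$
\Gamma_h(s,s')=nP_h\,\beta_h(s')\,[\psi_h(s')]_s,\qquad
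\|e_s\Gamma_h\|_1=nP_h\,[\bar\psi_h]_s,
$$

where $[\cdot]_s$ denotes coordinate $s$. Hence

$$
\sum_s\big\|e_s\Gamma_h-\|e_s\Gamma_h\|_1\beta_h\big\|_1
=nP_h\sum_{s'}\beta_h(s')\|\psi_h(s')-\bar\psi_h\|_1
\le n^{3/2}P_h\sqrt{W_h}.
$$

For any belief $b$, the vector $b\Gamma_h-\|b\Gamma_h\|_1\beta_h$ is a convex combination of the $n$ vectors on the left. Its norm therefore obeys the same bound. Summing over $h$ and using Eq. (11) proves Eq. (8). □

## Appendix C. Proof of Theorem 2

*Reward loss.* In our completion, let $\alpha^\mu\in[0,1]^S$ list the values of $\mu$ from the individual initial states. For a nonnegative vector $x$, put $V^*(x):=\sup_\mu\langle x,\alpha^\mu\rangle$. This function is positively homogeneous and 1-Lipschitz in $L_1$.

The sensor rule restarts at time $L$, and continuation policies can be chosen separately after each history. Therefore

$$
V^*(b)=\max_\nu\Big\{\rho(b,\nu)+\gamma^L\sum_{h\in H_L(\nu)}V^*(b\Gamma_h)\Big\}.
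$$

By Theorem 1, replacing every $V^*(b\Gamma_h)$ by $\|b\Gamma_h\|_1V^*(\beta_h)$ changes the sum by at most $\eta$. Let $\Delta:=\max_{b\in\hat B}|V^*(b)-\hat V(b)|$. Comparison with Eq. (7) gives $\Delta\le\gamma^L(\eta+\Delta)$. Thus

$$
\Delta\le\eta/(1-\gamma)=\delta/2.
$$

Next, for $b\in\hat B$, let $\alpha_b\in[0,1]^S$ be the value vector of the output policy when it begins with $\nu_b$. Then

$$
\langle b,\alpha_b\rangle=\rho(b,\nu_b)+\gamma^L\sum_{h\in H_L(\nu_b)}\langle b\Gamma_h,\alpha_{\beta_h}\rangle.
$$

Replacing every $b\Gamma_h$ by $\|b\Gamma_h\|_1\beta_h$ again changes the sum by at most $\eta$. Since $\nu_b$ attains the maximum in Eq. (7), the same argument gives $|\langle b,\alpha_b\rangle-\hat V(b)|\le\delta/2$ for all $b\in\hat B$. Taking $b=p_0$ proves both inequalities of the theorem.

*Running time.* One call of SHRINK explores a tree of depth $\ell$ and branching at most $|A||\Theta|(n+1)|\mathcal R||\mathcal Q|$. The tree has $(n|A||\Theta|)^{O(\ell)}$ nodes. Since $K\ge\log_2n$, we have $n^\ell\le2^L$. Since also $|\Theta|\ge2$, the number of nodes is $(|A||\Theta|)^{O(L)}$. The number of calls and the size of the MDP in Section 4.5 obey the same bound.

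All computations are rational, including the rounded square root in Eq. (6), which is found by comparing squares. Every matrix used has entries of the form $T(s,a,s')O^\pm(s',a,o)$. Products of at most $L$ such matrices therefore have a common denominator whose bit length is polynomial in $L$ and the input length. By Eq. (2), the beliefs, labels, spreads and normalizations have polynomial bit length too. So does each $G_t$, which is a sum of path probabilities with a common denominator, weighted by multiples of $2^{-14}$.

Linear programming solves the finite MDP in time polynomial in its description. Substituting $\eta=\delta(1-\gamma)/2$ into the bound on $L$ gives (1). □

## Appendix D. Proof of Theorem 4

Take a 3-CNF formula with $N$ variables and $C=O(N^3)$ distinct clauses. Put $k:=\lceil\epsilon\sqrt N\rceil$ and $J:=\lceil N/k\rceil$. Divide the variables into $J$ groups of size at most $k$.

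The actions are the strings in $\{0,1\}^k$ and one further action, QUIT. There is an initial state *start*, and there are absorbing states *quit* and *fail*. The other states are the triples $(j,t,x)$, where $j$ is a clause, $1\le t\le J$ and $x\in\{0,1\}$.

From *start*, QUIT leads to *quit*. Every other action begins a *test*, by moving to $(j,1,0)$ with $j$ uniform. Outside *start*, QUIT acts as $0^k$.

In state $(j,t,x)$, the action assigns values to group $t$. Let $x'=1$ if $x=1$ or if this assignment makes a literal of clause $j$ true, and let $x'=0$ otherwise. If $t<J$, the next state is $(j,t+1,x')$. If $t=J$, a new test with a fresh uniform clause begins when $x'=1$, and the process moves to *fail* when $x'=0$.

A step ending in *quit* earns $1/2$, a step ending in *fail* earns $0$, and every other step earns $1$. Put

$$
p:=(1-\epsilon^2)^J/C^2,\qquad1-\gamma:=p/(4J).
$$

In every completion, quitting has value $1/2$. If the formula is satisfiable, repeating a satisfying assignment has value $1$.

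Suppose that the formula is unsatisfiable. Fix a completion and a policy. Condition on a test beginning, and on everything before its clause is drawn. Let $w\in\Theta^J$ be the observations received on entering the $J$ states of the test. The assignment played in the test is a function of $w$. Let $F_j$ be the set of strings $w$ for which it violates clause $j$. These sets cover $\Theta^J$.

Let $\pi$ be uniform on $\Theta^J$, and let $P_j$ be the law of $w$ given clause $j$. Every one-step conditional probability $\theta$ under $P_j$ lies in $[(1-\epsilon)/2,(1+\epsilon)/2]$. Thus

$$
\frac14\Big(\frac1\theta+\frac1{1-\theta}\Big)\le\frac1{1-\epsilon^2}.
$$

Summing over the coordinates of $w$ from last to first gives

$$
\sum_w\frac{\pi(w)^2}{P_j(w)}\le(1-\epsilon^2)^{-J}.
$$

By the Cauchy–Schwarz inequality, $P_j(F_j)\ge(1-\epsilon^2)^J\pi(F_j)^2$. Since $\sum_j\pi(F_j)\ge1$, the test fails with probability

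$$
\frac1C\sum_jP_j(F_j)\ge\frac{(1-\epsilon^2)^J}{C}\sum_j\pi(F_j)^2\ge p.
$$

The expected number of tests is therefore at most $1/p$, and the expected number of steps earning $1$ is at most $J/p$. Every policy that does not quit has value at most $(1-\gamma)J/p=1/4$.

It follows that a $1/10$-admissible policy begins with QUIT if and only if the formula is unsatisfiable.

The number of states is polynomial in $N$, and $\log_2|A|\le\epsilon\sqrt N+2$. Since $-\log_2(1-\epsilon^2)\le2\epsilon^2$,

$$
\log_2\frac1{1-\gamma}\le2\epsilon\sqrt N+O(\log N).
$$

Hence $\log_2Z\le3\epsilon\sqrt N$ for large $N$, and the instance can be written down in time $2^{O(\sqrt N)}$. An algorithm as in (a) would decide 3-SAT in time $2^{9cN+O(\sqrt N)}$. For $c=c_0/10$, this contradicts ETH.

For (b), take $k=1$ and $\gamma=1/2$, and delete QUIT. The instance now has polynomial size. If the formula is satisfiable, a policy that is optimal in any completion has value $1$, so it never reaches *fail*. Every pair of a clause and an observation string has positive probability in the first test. Along any fixed observation string, the $N$ actions of that test must therefore satisfy every clause. Checking this assignment decides satisfiability. □

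## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, Journal of Algorithms 7 (1986) 567–583.

[2] K. Azuma, Weighted sums of certain dependent random variables, Tôhoku Mathematical Journal 19 (1967) 357–367.

[3] E.M. Bovy, M. Suilen, S. Junges, N. Jansen, Imprecise probabilities meet partial observability: Game semantics for robust POMDPs, arXiv:2405.04941, 2024.

[4] P. Chigansky, R. Liptser, R. van Handel, Intrinsic methods in filter stability, in: The Oxford Handbook of Nonlinear Filtering, Oxford University Press, 2011.

[5] F.G. Cozman, E. Krotkov, Quasi-Bayesian strategies for efficient plan generation: Application to the planning to observe problem, in: Proceedings of UAI-96, 1996, pp. 186–193.

[6] L. Cregg, F. Alajaji, S. Yüksel, Sliding window codes: Near-optimality and Q-learning for zero-delay coding, arXiv:2310.06742.

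[7] O. Dobson, V. Jog, C.H.M. Shiu, Quasipolynomial-time planning for decodable POMDPs, arXiv:2611.09778, 2026.

[8] N. Golowich, A. Moitra, D. Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735, 2022.

[9] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[10] H. Itoh, K. Nakamura, Partially observable Markov decision processes with imprecise parameters, Artificial Intelligence 171 (2007) 453–490.

[11] A.D. Kara, S. Yüksel, Near optimality of finite memory feedback policies in partially observed Markov decision processes, Journal of Machine Learning Research 23 (2022) 1–46.

[12] I. Levi, On indeterminate probabilities, Journal of Philosophy 71 (1974) 391–418.

[13] C. Lusena, J. Goldsmith, M. Mundhenk, Nonapproximability results for partially observable Markov decision processes, Journal of Artificial Intelligence Research 14 (2001) 83–103.

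[14] C.H. Papadimitriou, J.N. Tsitsiklis, The complexity of Markov decision processes, Mathematics of Operations Research 12 (1987) 441–450.

[15] Y. Plan, R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, IEEE Transactions on Information Theory 59 (2013) 482–494.

[16] J. Walrand, P. Varaiya, Optimal causal coding-decoding problems, IEEE Transactions on Information Theory 29 (1983) 814–820.

[17] N.L. Zhang, W. Liu, A model approximation scheme for planning in partially observable stochastic domains, Journal of Artificial Intelligence Research 7 (1997) 199–230.
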